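# Fractional kernel estimates for the tail index of free disposal support curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on a monotone production frontier depends on the exponent θ that describes the density of the output near the frontier. We show that a fractional derivative of a kernel, placed anywhere below the frontier, gives an estimating equation for θ from which the frontier disappears. We assume that the $p$ inputs have a density bounded above and below on a cube, and that the frontier is bounded above and away from zero. The inefficiency has conditional density $t^{\theta-1}g_x(t)$, where $g_x$ is positive at zero and has an expansion of order $s$ there, uniformly in $x$. No continuity of $g_x$ in $x$ is required.

If θ is constant, $s>p/2$ and the slopes of the frontier are bounded above and below, we obtain a studentized, asymptotically normal estimator with rate $n^{-p/(2\theta+2p)}$. It involves no threshold and no bandwidth. A localized version covers Hölder continuous exponents. When the frontier is only known to be monotone, a constant θ can be estimated at the optimal known-frontier rate $n^{-s/(\theta+2s)}$, uniformly over a compact range of exponents around 1, if and only if $s\ge p/2$.

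**Key words:** tail index, free disposal hull, kernel estimator, fractional derivative, martingale, minimax rate.

**AMS subject classification:** 62G32; 62G20; 62G08

## 1 Main results

Consider $n$ independent copies $(X_i,Y_i)$ of a vector $(X,Y)$, where $X\in\mathbb R_+^p$ lists the inputs of a firm and $Y\ge0$ is its output. Free disposal means that $Y\le\xi_1(X)$ for a frontier $\xi_1$ that is nondecreasing in each input. Daouia, Gardes and Girard (2012) study this frontier through the transformed outputs
$$Z_i^x=Y_i\,\mathbb 1(X_i\le x).$$
Their maximum $Z^x_{(n)}$ is the free disposal hull (FDH) estimator of Deprins, Simar and Tulkens (1984). In the Weibull domain, its limit law and the optimal bandwidth for its Nadaraya smoothing are governed by the tail index $\rho_x$ of $Z^x$.

If the inefficiency $U=\xi_1(X)-Y$ has a conditional density of order $t^{\theta-1}$ near zero, then $\rho_x=\theta+p$ at regular points of the frontier (Daouia, Florens and Simar, 2010). Thus even the rate of convergence of the FDH is unknown until θ is. Much of the econometric theory assumes that $\theta=1$, which corresponds to a jump of the density at the frontier (Park, Simar and Weiner, 2000; Kneip, Simar and Wilson, 2015).

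Estimating this exponent has proved difficult. Daouia *et al.* (2010, 2012) use Pickands or moment estimators based on the $k$ largest values of one sample $Z_1^x,\dots,Z_n^x$, and both papers point to the choice of $k$ as a hard problem. Working at one input level also has a cost. For a univariate tail of index $\theta+p$ with relative remainder $O(t^s)$, the best possible rate is $n^{-s/(\theta+p+2s)}$ (Hall and Welsh, 1984), which deteriorates with $p$.

Kernel estimators of a conditional extreme-value index (Daouia, Gardes and Girard, 2013; Stupfler, 2013) need the conditional law, endpoint included, to be nearly constant over the smoothing window. In boundary regression, the exponent has been estimated as a nuisance parameter under smoothness conditions on the frontier (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014). If the frontier were known, one could pool all the inefficiencies and reach the rate $n^{-s/(\theta+2s)}$, whatever $p$. But FDH residuals carry errors of order $n^{-1/(\theta+p)}$, which may be much larger than this.

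Our starting point is that the size of the FDH error need not matter, because its sign is known. Let $K$ be a smooth kernel supported by $[0,1]$, and let $K_b$ be its fractional derivative of order $b$. For $a>0$ and **every** $\sigma\ge1$,
$$\int_0^\sigma K_b(t)(\sigma-t)^{a-1}dt=\frac{\Gamma(a)}{\Gamma(a-b)}\int_0^1(\sigma-u)^{a-b-1}K(u)\,du. \tag{1}$$
The right-hand side vanishes exactly when $b\in\{a,a+1,a+2,\dots\}$. Here σ plays the role of the unknown frontier, and the zeros do not depend on it. One only has to place the kernel below the frontier, and free disposal guarantees that the gap between the two largest transformed outputs is such a place.

Theorem 1 turns (1) into an exact martingale estimating equation when the inefficiency density is a power times a polynomial. The other results assume only an expansion of order $s$ at zero, together with the bounds (A1) below.

- For a constant exponent, $s>p/2$, and slopes bounded above and below, Theorem 2 gives uniformly valid asymptotic confidence intervals for θ with no threshold or bandwidth. Their length is of order $n^{-p/(2\theta+2p)}$, which for $p>2$ is smaller than the error of the FDH itself.
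- Theorem 3 extends the method to a Hölder continuous exponent $\theta(x)$, at the price of a window in $x$.
- Theorems 4 and 5 return to a constant exponent and allow all monotone frontiers, with jumps, kinks and flat parts. The known-frontier rate is attainable uniformly over this model if and only if $s\ge p/2$.

The necessity of $s\ge p/2$ is proved at the standard value $\theta=1$. For $s<p/2$ our upper and lower bounds do not match, and the exact rate remains open.

Several ingredients come from elsewhere. Identity (1) follows from the classical semigroup law of fractional integration (Samko, Kilbas and Marichev, 1993), and $K_b$ is a deconvolution kernel in the spirit of Stefanski and Carroll (1990). Removing incidental parameters through moment conditions that hold for all their values is the principle of Bonhomme (2012). Martingale arguments for monotone boundaries were used by Reiß and Selk (2017) to estimate linear functionals of the boundary. The lower bounds adapt the perturbation of Hall and Welsh (1984) and the cellwise mixtures of Robins *et al.* (2009). To our knowledge, the estimating equation and the theorems below are new.

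Section 2 states the theorems, Section 3 applies them to frontier analysis, and the Appendix contains the proofs.

## 2 Limit theorems

Fix a $C^\infty$ function $K$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere, for instance $K(t)=\exp\{-1/(t(1-t))\}$ on $(0,1)$. For real $b$, put $K_b(t)=0$ if $t\le0$, and
$$K_b(t)=\frac1{\Gamma(r-b)}\int_0^t(t-u)^{r-b-1}K^{(r)}(u)\,du,\qquad t>0. \tag{2}$$
Here $r$ is any nonnegative integer larger than $b$. Integration by parts shows that its choice is immaterial.

For each firm $i$, let $A_i>B_i$ be the two largest outputs among the *other* firms with $X_j\le X_i$. These are the two largest leave-one-out transformed outputs at $x=X_i$. Firm $i$ is discarded if there are fewer than two such firms, and $\sum'$ denotes a sum over the retained ones. Define
$$T_i=\frac{Y_i-B_i}{A_i-B_i},\qquad S_n(b)={\sum}'K_b(T_i). \tag{3}$$
Only firms with $T_i>0$ contribute, that is, those dominated by at most one other firm.

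Given an integer $m\ge0$, let $\hat b$ be the $(m+1)$th smallest positive zero of $S_n$, and set
$$\hat\theta=\hat b-m,\qquad \widehat{\rm se}=\frac{\{{\sum}'K_{\hat b}(T_i)^2\}^{1/2}}{|S_n'(\hat b)|}. \tag{4}$$
Both are set to 1 when undefined. The first zero of $S_n$ estimates θ. The later zeros estimate $\theta+1,\theta+2,\dots$ and remove successive terms of the bias.

**Theorem 1.** *Let $X_1,\dots,X_n$ be arbitrary distinct points of $\mathbb R_+^p$, numbered so that $\|X_i\|_1$ is nondecreasing. Let $\xi_1$ be any positive nondecreasing function. Suppose that the $U_i=\xi_1(X_i)-Y_i$ are independent, with densities $t^{\theta-1}g_i(t)$ on $(0,\xi_1(X_i))$, where $\theta>0$ and each $g_i$ is a polynomial of degree at most $m$. Then the terms of $S_n(\theta+m)$ are bounded martingale differences. In particular $\mathbb E\,S_n(\theta+m)=0$ for every $n$.*

For the asymptotic theory, fix $s>0$ and $L\ge p+2$, and consider the following conditions.

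**(A1)** $X$ has a density $f_X$ on $[0,1]^p$. Both $f_X$ and the nondecreasing function $\xi_1$ take values in $[1/L,L]$.

**(A2)** Given $X=x$, the inefficiency $U$ has density $t^{\theta(x)-1}g_x(t)$, where $\theta(x)\in[1/L,L]$ and
$$\Big|g_x(t)-\sum_{0\le j<s}c_j(x)t^j\Big|\le Lt^s\quad(0<t\le1/L),\qquad |c_j(x)|\le L,\quad c_0(x)\ge1/L.$$

**(A3)** $L^{-1}\|x'-x\|_1\le\xi_1(x')-\xi_1(x)\le L\|x'-x\|_1$ whenever $x\le x'$.

For $s\le1$, (A2) is the condition of Hall and Welsh (1984). The functions $f_X$ and $c_j$ need only be measurable, so the inefficiency may depend on the inputs in a very irregular way.

Let $\mathcal P(s,L)$ be the set of laws satisfying (A1) and (A2) with a constant exponent θ. An asymptotic statement holds *uniformly* over a class if it holds along every sequence of laws in that class.

**Theorem 2.** *Let $m=\lfloor p/2\rfloor$ and $s\ge p/2$. The following hold uniformly over the laws in $\mathcal P(s,L)$ that satisfy (A3).*

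*(i) $\hat\theta-\theta=O_P\big(n^{-p/(2\theta+2p)}\big)$, and $\widehat{\rm se}$ is exactly of this order in probability.*

*(ii) If $s>p/2$, then $(\hat\theta-\theta)/\widehat{\rm se}\xrightarrow{d}N(0,1)$.*

The procedure uses neither $s$ nor $L$. It is also invariant under increasing transformations of each input, so the assumptions need only hold after some such transformation. Part (ii) provides a test of the jump assumption $\theta=1$ that requires no threshold.

When the exponent varies with $x$, the first zero suffices in every dimension.

**Theorem 3.** *Assume (A1)–(A3), with $\theta(\cdot)$ Hölder continuous of order $\tau\in(0,1]$ and $s\ge p\tau/(p+2\tau)$. Fix $x_0\in(0,1)^p$ and put $\rho=\theta(x_0)+p$. Take $m=0$, and restrict the sums in (3) and (4) to firms with inputs in the cube of side $r_n$ centred at $x_0$. The $A_i$ and $B_i$ are still computed from the whole sample. If*
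$$r_nn^{1/\rho}\to\infty\quad\text{and}\quad r_n^{p+2\tau}n^{p/\rho}\to0,$$
*then $(\hat\theta-\theta(x_0))/\widehat{\rm se}\xrightarrow{d}N(0,1)$, and $\widehat{\rm se}$ is exactly of order $(r_n^pn^{p/\rho})^{-1/2}$ in probability.*

We now drop (A3). Near a jump of the frontier the gap $A_i-B_i$ may be large, so we use a common width $h$ and discard the regions where the frontier rises too fast.

Split the sample into three parts of equal size, up to rounding. Given $h$, put $J=\lceil1/h\rceil$ and $\mathbf 1=(1,\dots,1)$. Divide the cube into the cells $C_v=\prod_j((v_j-1)/J,v_j/J]$, $v\in\{1,\dots,J\}^p$. Let $\mu_v$ be the largest output in $C_v$ within the first part. A cell with $v\in\{2,\dots,J-1\}^p$ is retained if $C_{v-\mathbf 1}$ and $C_{v+\mathbf 1}$ both contain firms of the first part and
$$\mu_{v-\mathbf 1}\ge h,\qquad \mu_{v+\mathbf 1}-\mu_{v-\mathbf 1}\le(6pL+1)h.$$
For the firms of the second part lying in a retained cell $C_v$, put $A_i=\mu_{v-\mathbf 1}$ and $B_i=A_i-h$. Then apply (3) and (4) to these firms.

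The third part serves to choose $h$. Run the same procedure on its two halves with width $n^{-1/(L+p)}$, and truncate the result to $[1/L,L]$ to get a pilot $\theta^*$. For a given $\kappa\ge p$, take $h=n^{-1/(\theta^*+\kappa)}$. Write $\tilde\theta$ and $\widetilde{\rm se}$ for the resulting estimator and standard error.

**Theorem 4.** *Let $m\ge s-1$ and $\kappa\ge p$. Uniformly over $\mathcal P(s,L)$,*
$$\tilde\theta-\theta=O_P\big(n^{-\min(s,\kappa/2)/(\theta+\kappa)}\big).$$
*If moreover $\kappa<2s$, then $(\tilde\theta-\theta)/\widetilde{\rm se}\xrightarrow{d}N(0,1)$ uniformly over $\mathcal P(s,L)$.*

The choice $\kappa=\max(2s,p)$ gives the rate $n^{-s/(\theta+\max(2s,p))}$. The next theorem shows that the change of regime at $s=p/2$ is unavoidable. Let $\mathcal P_n(\theta_0)$ consist of the laws in $\mathcal P(s,L)$ with $|\theta-\theta_0|\le1/\log n$.

**Theorem 5.** *There is $c>0$ such that*
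$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{P\in\mathcal P_n(\theta_0)}P\big(|\bar\theta-\theta|\ge c\,\delta_n\big)\ge\tfrac14,$$
*the infimum being over all estimators, in each of the following cases.*

*(i) $\theta_0\in(1/L,L)$ and $\delta_n=n^{-s/(\theta_0+2s)}$. This holds even if the frontier is a known linear function satisfying (A3).*

*(ii) $s<p/2$, $\theta_0=1$ and $\delta_n=n^{-s/(1+s+p/2)}$.*

*Consequently, there is an estimator with error $O_P(n^{-s/(\theta+2s)})$ uniformly over $\mathcal P(s,L)$ if and only if $s\ge p/2$.*

By (i), the threshold-free estimator of Theorem 2 is itself rate-optimal over its class when $s=p/2$.

## 3 Illustrations

### 3.1 Standard production models

Suppose that $Y=\xi_1(X)e^{-V}$, with (A1) in force. If $V$ given $X=x$ is gamma with shape θ, then (A2) holds for every $s$, with a suitable $L$. The scale of $V$ may be any measurable function of $x$ bounded away from zero and infinity. The same is true for exponential and half-normal $V$, with $\theta=1$. These models therefore satisfy $s>p/2$ in every dimension.

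If $Y/\xi_1(X)$ given $X$ has the Beta$(j,\theta)$ law for an integer $j\le m+1$, Theorem 1 applies and the estimating equation is exactly unbiased. This covers the uniform triangle of Daouia *et al.* (2012), where $j=\theta=1$. It also covers the Cobb–Douglas example of Daouia *et al.* (2010), where $j=3$ and $\theta=1$.

The table gives the exponent $e$ of the rate $n^{-e}$ when $\theta=1$. The comparison is asymptotic, and we make no claim about finite-sample accuracy.

| $p$ | $s$ | Hall–Welsh rate at one input level | Theorem 2 | Theorem 4 (optimal) |
|---|---|---|---|---|
| 1 | 1 | 1/4 | 1/4 | 1/3 |
| 2 | 1 | 1/5 | 1/3 | 1/3 |
| 4 | 2 | 2/9 | 2/5 | 2/5 |
| 8 | 4 | 4/17 | 4/9 | 4/9 |

### 3.2 Inference on the frontier

For a smoothing kernel supported by $[-1,1]$, the optimal bandwidth of Daouia *et al.* (2012) is $h_{opt}=a_n\Gamma(1+1/\rho_x)$. Here $a_n$ is the distance from the $(1-1/n)$th quantile of $Z^x$ to $\xi_1(x)$. Put $\hat\rho=\hat\theta+p$.

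**Corollary.** *Fix a law covered by Theorem 2(i). Let $x\in(0,1)^p$ be a point at which $\xi_1$ is differentiable and $f_Xc_0$ is continuous.*

*(i) For $\varepsilon\in(0,1)$, the interval*
$$\Big[Z^x_{(n)},\ Z^x_{(n)}+\frac{Z^x_{(n)}-Z^x_{(n-1)}}{(1-\varepsilon)^{-1/\hat\rho}-1}\Big]$$
*contains $\xi_1(x)$ with probability tending to $1-\varepsilon$.*

*(ii) For every sequence $k\to\infty$ with $k/n\to0$,*
$$\Gamma(1+1/\hat\rho)\,k^{-1/\hat\rho}\big(Z^x_{(n)}-Z^x_{(n-k)}\big)\big/h_{opt}\xrightarrow{p}1.$$

For known ρ, the interval in (i) is the classical one for an endpoint (Cooke, 1979). With $\hat\rho$ it requires neither the tail index nor any tuning sequence.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on fixed parameters such as $p,s,L,m,K$.

Condition (A2) implies, for $0<d\le L$,
$$c\,d^{\theta(x)}\le\mathbb P(U\le d\mid X=x)\le C d^{\theta(x)},\qquad \int_0^dt^{\theta(x)-1}\Big|g_x(t)-\sum_{j<s}c_j(x)t^j\Big|dt\le Cd^{\theta(x)+s}. \tag{A.1}$$
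For $d>1/L$ the upper bounds hold because the density integrates to one. Condition (A2) also implies the same condition with any smaller $s$ and a larger constant.

Write $\varphi=1/\Gamma$. This function is entire, its zeros are $0,-1,-2,\dots$, and $|\varphi'(-m)|=m!$. For $\sigma\ge1$ put
$$G(z,\sigma)=\int_0^1(\sigma-u)^{z-1}K(u)\,du.$$

**Lemma 1.** *Identity (1) holds. The function $G$ is positive and continuous, and for $z$ in a compact set,*
$$|\partial_z^jG(z,\sigma)|\le C\sigma^z,\qquad j\le2,\ \sigma\ge1. \tag{A.2}$$
*For $b$ in a compact subset of $[0,\infty)$, the functions $\partial_b^jK_b(t)$, $j\le2$, are bounded uniformly in $t$. For $b$ in a compact subset of $(0,\infty)$, $\int_0^{1/2}K_b^2\ge c$.*

*Proof.* For $\sigma\le2$, (A.2) and continuity follow from $K(u)\le C_N(\sigma-u)^N$, which holds for every $N$. For $\sigma\ge2$, use $\sigma/2\le\sigma-u\le\sigma$.

Fubini's theorem and the beta integral, applied to (2), give
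$$\int_0^\sigma K_b(t)(\sigma-t)^{a-1}dt=\Gamma(a)K_{b-a}(\sigma),\qquad a,\sigma>0. \tag{A.3}$$
For $\sigma\ge1$, integrate (2) by parts $r$ times. There are no boundary terms, since $K$ vanishes to all orders at 0 and 1. The result is $K_b(\sigma)=\varphi(-b)G(-b,\sigma)$. With (A.3), this proves (1).

The same formula and (A.2) bound $\partial_b^jK_b(t)$ for $t\ge1$. For $t\le1$, use (2) with $r>b+1$.

Finally, (A.3) with $a=b$ and $\sigma=1/2$ shows that $K_b$ does not vanish identically on $[0,1/2]$. Continuity in $b$ gives the last claim. □

Call *window scheme* a numbering of some of the firms, together with a filtration $(\mathcal F_i)$, with the following properties:

- $X_i$ and the decision to retain firm $i$ are $\mathcal F_{i-1}$-measurable;
- each retained firm has $\mathcal F_{i-1}$-measurable numbers $0\le B_i<A_i\le\xi_1(X_i)$;
- $Y_i$ is $\mathcal F_i$-measurable, and its law given $\mathcal F_{i-1}$ is that of $Y$ given $X=X_i$.

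Let $\mathbb E_i$ denote expectation given $\mathcal F_{i-1}$, and put
$$\Delta_i=A_i-B_i,\quad d_i=\xi_1(X_i)-B_i,\quad \sigma_i=d_i/\Delta_i\ge1,\quad\theta_i=\theta(X_i).$$
Then $T_i=\sigma_i-U_i/\Delta_i$, so $T_i>0$ exactly when $U_i<d_i$. A change of variable in (1) gives
$$\int_0^{d_i}K_b(\sigma_i-t/\Delta_i)\,t^{a-1}dt=\Gamma(a)\,\Delta_i^a\,\varphi(a-b)\,G(a-b,\sigma_i). \tag{A.4}$$

**Proof of Theorem 1.** If $j\ne i$ and $X_j\le X_i$, then $\|X_j\|_1<\|X_i\|_1$, so $j<i$. Moreover $Y_j\le\xi_1(X_j)\le\xi_1(X_i)$. Hence (3) comes from a window scheme, with $\mathcal F_i$ generated by all the inputs and by $Y_1,\dots,Y_i$.

Since $d_i\le\xi_1(X_i)$, the quantity $\mathbb E_iK_{\theta+m}(T_i)$ is a linear combination of the integrals (A.4) with $b=\theta+m$ and $a=\theta+j$, $0\le j\le m$. Each contains the factor $\varphi(j-m)=0$. Boundedness follows from Lemma 1. □

Theorems 2 to 4 rest on the next result, in which the law and the target θ may depend on $n$.

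**Proposition.** *Assume (A1) and (A2) with $s\le m+1$, and consider a window scheme. Let $\theta\in[1/L,L]$, $\nu_n\to\infty$ and $\beta_n\to0$. Suppose that, for a constant Λ:*

*(W1) $|\theta_i-\theta|\le\Lambda\beta_n$ for all retained firms;*

*(W2) $\mathbb E\sum'd_i^{\theta_i}\le\Lambda\nu_n$ and $\mathbb E\sum'd_i^{\theta_i+s}\le\Lambda\nu_n\beta_n$;*

*(W3) $\sum'\Delta_i^{\theta_i}\mathbb 1(\sigma_i\le\Lambda)\ge\nu_n/\Lambda$ with probability tending to one;*

*(W4) $V_n:=\sum'\mathbb E_iK_{\theta+m}(T_i)^2=v_n+o_P(\nu_n)$ for some $\mathcal F_0$-measurable $v_n$.*

*Then $\hat\theta-\theta=O_P(\nu_n^{-1/2}+\beta_n)$, and $\widehat{\rm se}$ is exactly of order $\nu_n^{-1/2}$ in probability. If $\nu_n\beta_n^2\to0$, then $(\hat\theta-\theta)/\widehat{\rm se}\xrightarrow{d}N(0,1)$.*

*Proof.* Put $b_0=\theta+m$ and $I=[0,b_0+1/2]$, and let $\|\cdot\|$ be the norm of $C^1(I)$. Let $N$ count the retained firms with $T_i>0$. By (A.1) and (W2), $\mathbb EN\le C\nu_n$.

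*Step 1: the martingale part.* Let $M_n(b)=\sum'\{K_b(T_i)-\mathbb E_iK_b(T_i)\}$. By Lemma 1 and the orthogonality of martingale differences,
$$\mathbb E\,M_n^{(j)}(b)^2\le C\,\mathbb EN\le C\nu_n,\qquad j\le2,\ b\in I.$$
Apply the inequality $\sup_If^2\le C\int_I(f^2+f'^2)$ to $M_n$ and $M_n'$. It gives $\|M_n\|=O_P(\nu_n^{1/2})$.

*Step 2: location of the zeros.* In the compensator $S_n-M_n$, replace each $g_{X_i}$ by the constant $c_0(X_i)$. The error has norm at most $C\sum'd_i^{\theta_i+\min(s,1)}$. This is $o_P(\nu_n)$ by (W2) and Hölder's inequality.

Evaluate the remaining integrals by (A.4), and replace $\varphi(\theta_i-b)$ by $\varphi(\theta-b)$. By (A.2), for $b\in I$ and $j\le2$,
$$\Delta_i^{\theta_i}|\partial_z^jG(\theta_i-b,\sigma_i)|\le Cd_i^{\theta_i}.$$
By (W1), this second replacement therefore costs at most $C\beta_n\sum'd_i^{\theta_i}=o_P(\nu_n)$. We obtain
$$\big\|S_n/\nu_n-\varphi(\theta-\cdot)\,G_n\big\|\xrightarrow{p}0,\qquad G_n(b)=\nu_n^{-1}{\sum}'c_0(X_i)\Gamma(\theta_i)\Delta_i^{\theta_i}G(\theta_i-b,\sigma_i). \tag{A.5}$$
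Here $\|G_n\|=O_P(1)$. All terms of $G_n$ are positive, so (W3) gives $\inf_IG_n\ge c$ with probability tending to one.

The zeros of $\varphi(\theta-\cdot)$ in $I$ are $\theta,\dots,\theta+m$. They are simple and stay away from the ends of $I$. Fix $R$, work on the event $\{\|G_n\|\le R,\ \inf_IG_n\ge c\}$, and let $\eta>0$ be small enough in terms of $R$. Within distance η of each zero, the derivative of $\varphi(\theta-\cdot)G_n$ is bounded away from zero. Elsewhere on $I$ the function itself is bounded away from zero. These bounds do not depend on $n$.

By (A.5), outside an event of vanishing probability, $S_n$ has exactly one zero in each of these neighbourhoods and no other zero in $I$. Since $R$ can be taken large and η small, $\hat b$ exists with probability tending to one and $\hat b-b_0\xrightarrow{p}0$.

Furthermore $|S_n''|\le CN$ on $I$. Hence, uniformly for $b$ between $b_0$ and $\hat b$,
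$$S_n'(b)=-\nu_n\{\varphi'(-m)G_n(b_0)+o_P(1)\}. \tag{A.6}$$

*Step 3: the bias at $b_0$.* Put $e_i=\mathbb E_iK_{b_0}(T_i)$ and expand $g_{X_i}$. By (A.4), the term of degree $j<s$ contributes
$$c_j(X_i)\,\Gamma(\theta_i+j)\,\Delta_i^{\theta_i+j}\,\varphi(\theta_i-\theta+j-m)\,G(\theta_i+j-b_0,\sigma_i).$$
Since $j\le m$, we have $\varphi(j-m)=0$. By (W1) and (A.2), the contribution is thus at most $C\beta_nd_i^{\theta_i}$ in absolute value. By (A.1), the remainder contributes at most $Cd_i^{\theta_i+s}$. Consequently $\mathbb E\sum'|e_i|\le C\nu_n\beta_n$, and
$$S_n(b_0)=M_n(b_0)+O_P(\nu_n\beta_n). \tag{A.7}$$
The mean value theorem and (A.6) now give the rate.

*Step 4: studentization.* Choose $t_0>0$ such that $g_x\ge1/(2L)$ on $(0,t_0]$ for all $x$. If $\sigma_i\le\Lambda$ and $d_i\le t_0$, Lemma 1 gives
$$\mathbb E_iK_{b_0}(T_i)^2\ge c\,\Delta_i^{\theta_i}\int_0^{1/2}K_{b_0}(t)^2(\sigma_i-t)^{\theta_i-1}dt\ge c\,\Delta_i^{\theta_i}.$$
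By (W2), the firms with $d_i>t_0$ contribute only $o_P(\nu_n)$ to the sum in (W3). Hence, for some $c_1>0$, we have $V_n\ge c_1\nu_n$ with probability tending to one. Also $V_n=O_P(\nu_n)$.

The difference $\sum'K_{b_0}(T_i)^2-V_n$ is a martingale sum of variance $O(\nu_n)$. Replacing $b_0$ by $\hat b$ in the sum of squares costs at most $CN|\hat b-b_0|=o_P(\nu_n)$. Thus $\sum'K_{\hat b}(T_i)^2/V_n\xrightarrow{p}1$. With (A.6), this gives the order of $\widehat{\rm se}$.

The predictable variation of $M_n(b_0)$ is $V_n-\sum'e_i^2=v_n+o_P(\nu_n)$. Divide $M_n(b_0)$ by the $\mathcal F_0$-measurable quantity $\max(v_n,c_1\nu_n/2)^{1/2}$. The resulting martingale has increments bounded by $C\nu_n^{-1/2}$, and its predictable variation tends to one in probability. Such a martingale converges in law to $N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). If $\nu_n\beta_n^2\to0$, the conclusion follows from (A.6) and (A.7). □

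**Proof of Theorems 2 and 3.** We use the window scheme of Theorem 1 and treat the two theorems together. Let $D$ be the cube of side $r$ to which the sums are restricted.

- For Theorem 2, $D=[0,1]^p$ and $r=1$. Put $\epsilon_n=0$. If $s>p/2$, decrease $s$ if necessary so that $p/2<s<\min(p,m+1)$.
- For Theorem 3, $r=r_n$. Put $\theta=\theta(x_0)$ and $\epsilon_n=r^\tau$, and decrease $s$ to $p\tau/(p+2\tau)$.

In both cases $s<p$, $s\le m+1$ and $\epsilon_n\log n\to0$. Set
$$\rho=\theta+p,\qquad w=n^{-1/\rho},\qquad \nu_n=nr^pw^\theta=(r/w)^p,\qquad\beta_n=\epsilon_n+w^s.$$
Then $\nu_n\to\infty$ and (W1) holds. Moreover $\nu_n\beta_n^2\to0$, except in Theorem 2 with $s=p/2$, where $\nu_n\beta_n^2=1$. It remains to check (W2)–(W4).

*Tail bounds.* For $x\in D$ and $w\le t\le L$, let
$$Q(x,t)=\{(u,y):u\le x,\ \xi_1(x)-t<y\le\xi_1(u)\}.$$
By (A3), every point of $Q(x,t)$ satisfies $\|u-x\|_1\le Lt$ and has inefficiency less than $t$. For such $u$, the quantity $|\theta(u)-\theta|\,|\log t|$ is bounded, so $t^{\theta(u)}$ is within a constant factor of $t^\theta$.

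Conversely, $Q(x,t)$ contains all points with inefficiency less than $t/2$ and with $x_j(1-t/(2pL))\le u_j\le x_j$ for every $j$. Writing $\Pi(x)=x_1\cdots x_p$, we get from (A.1)
$$c\,\Pi(x)\,t^\rho\le P(Q(x,t))\le Ct^\rho. \tag{A.8}$$

*Verification of (W2).* Choose $q\in(0,1)$ with $(1-q)(L+p)<p-s$. Then $q\rho-\theta-s$ is bounded below by a positive constant.

In the calculations that follow, firms carry their original, exchangeable labels. If firm $i$ is retained and $d_i>t$, at most one other observation lies in $Q(X_i,t)$. Given $X_i=x$, this has probability at most
$$C\{nP(Q(x,t))\}^{-q}\le C\,\Pi(x)^{-q}(t/w)^{-q\rho}.$$
We have $d_i^{\theta_i}\le C\max(d_i,w)^\theta$ and $\int_D\Pi^{-q}\le Cr^p$. Integrating the tail bound gives
$$\mathbb E{\sum}'d_i^{\theta_i}\le C\nu_n,\qquad\mathbb E{\sum}'d_i^{\theta_i+s}\le C\nu_nw^s. \tag{A.9}$$

*A law of large numbers.* Fix $R\ge1$. Let $\zeta_i=f_n(X_i,A_i,B_i)\in[0,1]$ vanish unless firm $i$ is retained and $d_i<Rw$. We claim that
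$$\sum_i\zeta_i-\mathbb E\sum_i\zeta_i=o_P(nr^p). \tag{A.10}$$
Indeed, $\zeta_i$ is determined by $X_i$ and by the other observations in $Q(X_i,Rw)$. This set has probability $O(1/n)$ by (A.8).

Suppose that $X_1,X_2\in D$ and $\|X_1-X_2\|_1>2LRw$. Then the two sets are disjoint, and neither contains the other firm. The remaining observations in the two sets are within total variation distance $O(1/n)$ of two independent Poisson processes of intensity $nP$. The same approximation holds for each set separately.

Therefore $|\mathrm{Cov}(\zeta_1,\zeta_2)|\le C(r^pw^p+r^{2p}/n)$, where the first term accounts for close pairs. Also $\mathrm{Var}\,\zeta_1\le Cr^p$. Since $w/r\to0$ and $nr^p\to\infty$, Chebyshev's inequality gives (A.10).

*Verification of (W3).* On a fixed positive fraction of $D$ we have $\Pi(x)\ge c$. By (A.8), there is a constant $R>2$ such that, at these points, the sets
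$$Q(x,w),\qquad Q(x,2w)\setminus Q(x,w),\qquad Q(x,Rw)\setminus Q(x,2w)$$
have probabilities at most $C/n$, and the first and third have probabilities at least $c/n$.

With probability bounded below, they contain respectively exactly one, none, and at least one of the other observations. A firm with $X_i=x$ then has $\Delta_i\ge w$ and $d_i<Rw$. By (A.10), there are at least $cnr^p$ firms with these two properties, with probability tending to one. Each has $\Delta_i^{\theta_i}\ge cw^\theta$ and $\sigma_i\le R$. This proves (W3).

*Verification of (W4).* Each term of $V_n$ is a function of $(X_i,A_i,B_i)$ bounded by $Cd_i^{\theta_i}$. By (A.9), the terms with $d_i\ge Rw$ have total expectation at most $CR^{-s}\nu_n$. The other terms are bounded by $C_Rw^\theta$, so by (A.10) their sum differs from its mean by $o_P(\nu_n)$. Letting $R\to\infty$ gives (W4) with $v_n=\mathbb EV_n$. □

**Proof of Theorem 4.** First let $h\to0$ be deterministic, with $nh^{\theta+p}\ge c$. Let $\mathcal F_0$ be generated by the first part of the sample and the inputs of the second, and reveal the outputs of the second part one at a time. Monotonicity gives $\mu_{v-\mathbf 1}\le\xi_1$ on $C_v$, so this is a window scheme.

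Take $\nu_n=nh^\theta$ and $\beta_n=h^s$. Condition (W1) is trivial. Condition (W4) holds with $v_n=V_n$, which is $\mathcal F_0$-measurable.

Let $\varepsilon_v$ be the smallest inefficiency in $C_v$ within the first part, with $\varepsilon_v=\infty$ for an empty cell. By (A.1),
$$\mathbb P(\varepsilon_v>t)\le\exp(-cnh^pt^\theta)\le\exp\{-c(t/h)^\theta\},\qquad 0<t\le L. \tag{A.11}$$
On a retained cell $C_v$, monotonicity gives $\xi_1\le\mu_{v+\mathbf 1}+\varepsilon_{v+\mathbf 1}$, and $\varepsilon_{v+\mathbf 1}\le L$. Hence $d_i\le(6pL+2)h+\varepsilon_{v+\mathbf 1}$. Together with (A.11), this gives (W2).

For (W3), define, for $v\in\{2,\dots,J-1\}^p$,
$$o_v=\xi_1\big((v+\mathbf 1)/J\big)-\xi_1\big((v-2\cdot\mathbf 1)/J\big).$$
Along each diagonal of the grid, the sum of the $o_v$ telescopes and is at most $3L$. There are at most $pJ^{p-1}$ diagonals. So at most $J^p/2$ cells have $o_v>6pLh$, and for large $n$ at least $J^p/4$ have $o_v\le6pLh$.

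Call a cell of the latter kind *good* if $\varepsilon_{v-\mathbf 1}\le h$ and $\varepsilon_{v+\mathbf 1}<\infty$. For a good cell, $\mu_{v-\mathbf 1}\ge\xi_1((v-2\cdot\mathbf 1)/J)-h$. For large $n$ it is therefore retained, and its firms have $\sigma_i\le6pL+2$.

The events $\{\varepsilon_{v-\mathbf 1}\le h\}$ have probability at least $c$ by (A.11). They are occupancy events of disjoint sets, so they are pairwise negatively correlated. Each cell is empty with probability at most $\exp(-cnh^p)\to0$. By the inequalities of Chebyshev and Markov, at least $cJ^p$ cells are good with probability tending to one. By (A1) and independence, these cells then contain at least $cn$ firms of the second part, again with probability tending to one. This proves (W3).

The Proposition now gives the error $O_P((nh^\theta)^{-1/2}+h^s)$, and asymptotic normality when $nh^{\theta+2s}\to0$. Both hold along every sequence of laws and admissible widths.

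The pilot width is admissible because $\theta\le L$. Hence $\theta^*-\theta=O_P(n^{-c})$, and $h\,n^{1/(\theta+\kappa)}\xrightarrow{p}1$. Condition on the third part of the sample, on the event that this ratio lies in $[1/2,2]$. Since $\kappa\ge p$, the width is admissible. Moreover $nh^\theta$ is of order $h^{-\kappa}$. The error is thus $O_P(h^{\kappa/2}+h^s)$, and $nh^{\theta+2s}\to0$ if $\kappa<2s$. □

**Proof of Theorem 5.** For a width $w\to0$ to be chosen, put $\delta=\epsilon w^s$, where $\epsilon\in(0,s]$ is a small constant. Let $\chi(u)=\min(1,u)^\delta$ for $u>0$, and $\chi(u)=0$ otherwise.

Multiplying a density by $\chi(t/w)$ raises its exponent by δ, because
$$\chi(t/w)=t^\delta\max(t,w)^{-\delta}.$$
The last factor is compatible with (A2). Indeed $w^{-\delta}\to1$, and
$$|\max(t,w)^{-\delta}-w^{-\delta}|\le w^{-\delta}\delta\log_+(t/w)\le w^{-\delta}t^s. \tag{A.12}$$
In each case we construct two hypotheses whose exponents differ by δ, and under which the laws of the data are within total variation distance $1/4$. Any estimator then errs by at least $\delta/2$, with probability at least $3/8$, under one of them.

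(i) Let $X$ be uniform, $\xi_1(x)=1+\|x\|_1/p$, and $U$ independent of $X$. Under the first hypothesis, $U$ has density $f_0(t)=\theta_0t^{\theta_0-1}$ on $(0,1)$. Under the second, its density is proportional to $f_0(t)\chi(t/w)$. Take $w=n^{-1/(\theta_0+2s)}$.

By (A.12), both laws belong to $\mathcal P_n(\theta_0)$ for large $n$. Their chi-square divergence is at most
$$C\int_0^w\delta^2\log^2(w/t)\,f_0(t)\,dt\le C\delta^2w^{\theta_0}=C\epsilon^2/n.$$
For small ε, the laws of the two samples are therefore within distance $1/4$.

(ii) Take $J=\lceil n^{1/(1+s+p/2)}\rceil$ and $w=1/(2pJ)$, and use the cells $C_v$ of side $1/J$. Put $y_v=1+2w\|v\|_1$. For any numbers $H_v\in[0,2]$, the frontier equal to $y_v-wH_v$ on $C_v$ is nondecreasing and takes values in $[1,2]$.

Let $\pi_1(u)=6u(1-u)$ on $[0,1]$. Let $\pi_0$ be the density of $H+W$, where $H\sim\pi_1$ and $W$ is independent of $H$ with distribution function χ. Put $\bar\delta=\mathbb EW=\int_0^1(1-\chi)\le\delta$. Then
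$$|\pi_0-\pi_1|\le6\delta,\qquad \int_0^t\pi_0(u)\,du=\int_0^t\chi(t-u)\pi_1(u)\,du\ge c\,t^{2+\delta}\quad(0<t\le2). \tag{A.13}$$
The first bound holds because $\pi_1$ is 6-Lipschitz on $\mathbb R$. The last follows from $\mathbb P(H+W\le t)\ge\mathbb P(H\le t/2)\,\mathbb P(W\le t/2)$.

The two hypotheses are mixtures, in which the $H_v$ are independent.

- Under hypothesis 0, $H_v\sim\pi_0$, and the density of $(X,Y)$ is proportional to $f=1$ on $\{0\le y\le\xi_1(x)\}$.
- Under hypothesis 1, $H_v\sim\pi_1$, and the density is proportional to $f=\chi((\xi_1(x)-y)/w)$ on that set.

The exponents are 1 and $1+\delta$. Since $\int f(x,y)\,dy\in[1-w\delta,2]$ and $L\ge3$, (A.12) shows that all these laws lie in $\mathcal P_n(1)$ for large $n$.

We may replace the sample by a Poisson process of intensity $3nf$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random then form a sample from the normalized law.

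Under either mixture, the restrictions of this process to the cells are independent. Above $C_v$, write $t=(y_v-y)/w$. Neither the inputs nor the points with $t>2$ carry any information. Given $H_v$, the values $t\in[0,2]$ form a Poisson process with intensity $\lambda\mathbb 1(t>H_v)$ under hypothesis 0, and $\lambda\chi(t-H_v)$ under hypothesis 1. Here
$$\lambda=3nwJ^{-p}\to0,$$
because $s<p/2$.

For a configuration $t_1,\dots,t_k$, put $t_*=\min_lt_l$, with $t_*=2$ if $k=0$. With respect to $dt_1\cdots dt_k/k!$, the two mixture densities are
$$p_0=\lambda^k\int_0^{t_*}e^{-\lambda(2-u)}\pi_0(u)\,du,\qquad p_1=\lambda^k\int_0^{t_*}e^{-\lambda(2-u-\bar\delta)}\prod_{l=1}^k\chi(t_l-u)\,\pi_1(u)\,du.$$
Pass from the second integral to the first in three steps.

1. Removing $\bar\delta$ costs at most $C\lambda\delta t_*$.
2. Replacing the product by 1 costs at most $Ck\delta t_*$, since $\pi_1\le6t_*$ on $[0,t_*]$ and $\int_0^\infty(1-\chi)\le\delta$.
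3. Replacing $\pi_1$ by $\pi_0$ costs at most $C\delta t_*$.

Hence $|p_1-p_0|\le C(k+1)\lambda^k\delta t_*$.

For $k\le1$ this bound gains a factor λ. Indeed, by (A.13) the two integrals coincide when the exponentials are replaced by 1. We may therefore subtract 1 from both exponentials without changing the difference, and the last two costs are then multiplied by $O(\lambda)$.

By (A.13), $p_0\ge c\lambda^kt_*^{2+\delta}$. For $k\ge1$ and $\delta\le1/2$, the integral of $t_*^{-\delta}$ over $[0,2]^k$ is at most $Ck2^k$. The chi-square divergence for one cell is thus at most
$$C\delta^2\Big(\lambda^2+\lambda^3+\sum_{k\ge2}k^3\frac{(2\lambda)^k}{k!}\Big)\le C\delta^2\lambda^2.$$
There are $J^p$ independent cells, and
$$J^p\delta^2\lambda^2\le C\epsilon^2n^2J^{-p-2-2s}\le C\epsilon^2.$$
The total divergence is at most $e^{C\epsilon^2}-1$, so the mixtures are within distance $1/4$ for small ε. Since δ is of order $n^{-s/(1+s+p/2)}$, this proves (ii).

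For the last assertion, sufficiency is Theorem 4 with $\kappa=2s$. If $s<p/2$, then on $\mathcal P_n(1)$ the rate $n^{-s/(\theta+2s)}$ is of order $n^{-s/(1+2s)}$. This is negligible compared with the lower bound in (ii). □

**Proof of the Corollary.** By (A3), the partial derivatives of $\xi_1$ at $x$ are positive, and the inputs in $Q(x,t)$ lie within distance $Lt$ of $x$. Substitute $u=x-tz$ and use dominated convergence. As $t\downarrow0$,
$$t^{-\rho}\,\mathbb P(Z^x>\xi_1(x)-t)\to\ell_x:=\frac{f_X(x)c_0(x)}{\theta}\int_{\mathbb R_+^p}(1-\nabla\xi_1(x)\cdot z)_+^\theta\,dz\in(0,\infty),$$
where $\rho=\theta+p$. Thus $a_n\sim(n\ell_x)^{-1/\rho}$.

The representation by uniform order statistics shows that
$$\left(\frac{\xi_1(x)-Z^x_{(n)}}{\xi_1(x)-Z^x_{(n-1)}}\right)^{\rho}$$
converges in law to the uniform distribution on $(0,1)$. Since $\hat\rho\xrightarrow{p}\rho$, this gives (i).

The same representation gives $(Z^x_{(n)}-Z^x_{(n-k)})/(k^{1/\rho}a_n)\xrightarrow{p}1$. By Theorem 2(i), $(\hat\rho-\rho)\log n\xrightarrow{p}0$. Hence $k^{1/\rho-1/\hat\rho}\xrightarrow{p}1$, which gives (ii). □

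## References

[1] Bonhomme, S. (2012), Functional differencing, *Econometrica*, 80, 1337–1385.

[2] Cooke, P. (1979), Statistical inference for bounds of random variables, *Biometrika*, 66, 367–374.

[3] Daouia, A., J.-P. Florens and L. Simar (2010), Frontier estimation and extreme value theory, *Bernoulli*, 16, 1039–1063.

[4] Daouia, A., L. Gardes and S. Girard (2012), Nadaraya's estimates for large quantiles and free disposal support curves. In *Exploring Research Frontiers in Contemporary Statistics and Econometrics*, I. Van Keilegom and P. Wilson (eds.), Springer, 1–22.

[5] Daouia, A., L. Gardes and S. Girard (2013), On kernel smoothing for extremal quantile regression, *Bernoulli*, 19, 2557–2589.

[6] Deprins, D., L. Simar and H. Tulkens (1984), Measuring labor inefficiency in post offices. In *The Performance of Public Enterprises: Concepts and Measurements*, M. Marchand, P. Pestieau and H. Tulkens (eds.), North-Holland, 243–267.

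[7] Hall, P. and C.C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press.

[8] Hall, P. and I. Van Keilegom (2009), Nonparametric "regression" when errors are positioned at end-points, *Bernoulli*, 15, 614–633.

[9] Hall, P. and A.H. Welsh (1984), Best attainable rates of convergence for estimates of parameters of regular variation, *The Annals of Statistics*, 12, 1079–1084.

[10] Jirak, M., A. Meister and M. Reiß (2014), Adaptive function estimation in nonparametric regression with one-sided errors, *The Annals of Statistics*, 42, 1970–2002.

[11] Kneip, A., L. Simar and P.W. Wilson (2015), When bias kills the variance: central limit theorems for DEA and FDH efficiency scores, *Econometric Theory*, 31, 394–422.

[12] Park, B.U., L. Simar and C. Weiner (2000), The FDH estimator for productivity efficiency scores: asymptotic properties, *Econometric Theory*, 16, 855–877.

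[13] Reiß, M. and L. Selk (2017), Efficient estimation of functionals in nonparametric boundary models, *Bernoulli*, 23, 1022–1055.

[14] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), Semiparametric minimax rates, *Electronic Journal of Statistics*, 3, 1305–1321.

[15] Samko, S.G., A.A. Kilbas and O.I. Marichev (1993), *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach.

[16] Stefanski, L.A. and R.J. Carroll (1990), Deconvoluting kernel density estimators, *Statistics*, 21, 169–184.

[17] Stupfler, G. (2013), A moment estimator for the conditional extreme-value index, *Electronic Journal of Statistics*, 7, 2298–2343.
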